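# Exact Order of Total Positivity of the Parameterized Half-Hyperbolic Tangent Density, and Neural Network Operators on Scattered Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how steep the half-hyperbolic tangent activation may be if the associated networks are to interpolate, and to preserve shape, on arbitrary nodes. The answer is given by alternating sign matrices. Let $z_m$ be the largest real zero of the polynomial that counts the $m\times m$ alternating sign matrices by their number of entries $-1$. For every $m\ge3$, we prove that the density with slope $\beta$ is totally positive of order $m$ if and only if $2\cosh\beta\le 2-z_m$. The same threshold governs complex-valued scattered interpolation in every dimension, and the variation diminishing property of the normalized operators and their iterates. We also find its two-term asymptotics and determine Kwong's positivity constants for matrices of every size.

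**Keywords:** parameterized half-hyperbolic tangent function; neural network operators; scattered nodes; total positivity; iterated operators; alternating sign matrices; Meixner–Pollaczek polynomials

**MSC:** 41A05; 41A30; 41A36; 15B48; 05A15

## 1. Introduction

Neural network operators turn samples of a function into an explicit feed-forward network. Their convergence has been studied for many activations. Chen and Cao [1] treated the logistic function, and Anastassiou treated the hyperbolic tangent [2] and its deformation with parameters $q,\beta>0$ [3]. In [4], Karateke used the density $D_q$ of this last activation to obtain error estimates for complex-valued multivariate neural network (MNN) operators and their iterates. Recently, Acu and Raşa [5] studied shape preservation and iteration for compactly supported densities.

In these works the nodes form a lattice fitted to the density, and the convergence results of [4] hold for every slope $\beta$. Data, however, often come on other nodes. This suggests the following question.

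*For which $\beta$ can any $m$ translates of $D_q$ interpolate at any $m$ points, and for which $\beta$ do the operators of [4] create no new oscillation, wherever their nodes are placed?*

Both parts concern the order of total positivity of $D_q$ (see [6]). After a change of variables, the relevant kernel is $1/(x^2+txy+y^2)$ with $t=2\cosh\beta>2$. Schoenberg's theorem [7] shows that its order is finite, but does not give its value.

The closest earlier results are the following. In [8], Kwong studied when the symmetric $m\times m$ matrices of this kernel are positive semidefinite, and found the upper limits $t_3=8$ and $t_4=4$ for $t$. In [9], Bhatia and Parthasarathy showed that no $t>2$ works for all sizes. In [10], Simon studied total positivity in the complementary range $-2<t\le2$. He obtained necessary conditions and sufficient conditions by combining Karlin's Wronskian criterion with the Izergin–Korepin determinant, and we take this starting point from him. To our knowledge, the thresholds for $t>2$ and general $m$ were not known, even for symmetric matrices.

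We determine all of them. The main step is to prove that, as $\beta$ grows, positivity is first lost in one particular configuration, where all nodes and all evaluation points merge at the peak of the density. Two consequences are that the logistic density of [1] has order exactly $4$, and the hyperbolic tangent density of [2] has order exactly $3$.

Section 2 recalls the density and the published results that we use. Section 3 defines the operators and proves the auxiliary results. Section 4 contains the main theorems, and Section 5 discusses them. A table of symbols closes the paper.

## 2. Preliminaries

For $q,\beta>0$, the activation function and the densities of [3,4] are
$$\tilde\psi_q(x)=\frac{1-qe^{-\beta x}}{1+qe^{-\beta x}},\qquad D_q(x)=\frac{\tilde\psi_q(x+1)-\tilde\psi_q(x-1)}4,\qquad M_q(x_1,\dots,x_N)=\prod_{j=1}^N D_q(x_j).$$
Since $\tilde\psi_q(x)=\tanh\frac{\beta x-\ln q}{2}$, we have
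$$D_q(x)=\frac{\sinh\beta}{2}\,h_\beta(\beta x-\ln q),\qquad h_\beta(u):=\frac1{\cosh u+\cosh\beta}.\tag{1}$$
We allow $\beta=0$ in $h_\beta$, and write $\operatorname{sinc}x=(\sin x)/x$. Two representations of $h_\beta$ are needed.

- With $\sigma(u)=1/(1+e^u)$,
$$\sinh\beta\;h_\beta(u)=\sigma(u-\beta)-\sigma(u+\beta).\tag{2}$$
- Let $w(\xi)=2\xi/\sinh\pi\xi$, so that $\int_{\mathbb R} e^{iu\xi}w\,d\xi=\operatorname{sech}^2(u/2)$. Averaging over $[u-\beta,u+\beta]$ gives, with a constant $c_\beta>0$,
$$h_\beta(u)=c_\beta\int_{\mathbb R}e^{iu\xi}\operatorname{sinc}(\beta\xi)\,w(\xi)\,d\xi.\tag{3}$$

A function $g$ is *totally positive of order $m$* ($TP_m$) if $\det[g(x_j-y_l)]_{j,l=1}^k\ge0$ whenever $k\le m$, $x_1<\dots<x_k$ and $y_1<\dots<y_k$. It is *strictly* $TP_m$ if all these determinants are positive. By (1), $D_q$ has either property exactly when $h_\beta$ does.

Let $V$ denote the number of sign changes of a real vector or function, zeros being ignored.

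**Theorem 1** ([6], Chapter 5). *Let $B$ be a real matrix.*

*(i) If all minors of $B$ of size at most $m$ are nonnegative and $V(v)\le m-1$, then $V(Bv)\le V(v)$. If moreover $V(Bv)=V(v)\ge1$, the first nonzero entries of $v$ and $Bv$ have the same sign.*

*(ii) If $B$ has $k$ columns and two $k\times k$ minors of opposite signs, then $V(Bv)\ge k$ for some $v$.*

Put $\tau_0=1$ and
$$\tau_k(u,\beta):=\det\big[(-1)^l h_\beta^{(j+l)}(u)\big]_{j,l=0}^{k-1}.$$
These functions are real analytic, and even in $u$. With primes denoting derivatives in $u$, Sylvester's determinant identity reads
$$\tau_{k+1}\tau_{k-1}=(\tau_k')^2-\tau_k\tau_k''.\tag{4}$$
Writing $\Delta=\cosh\beta$ and $C=\cosh u$, we obtain
$$\tau_1=\frac1{C+\Delta},\qquad \tau_2=\frac{1+\Delta C}{(C+\Delta)^4},\qquad \tau_3=\frac{4(1+\Delta C)^3-\Delta(C+\Delta)^3}{(C+\Delta)^9}.\tag{5}$$

An *alternating sign matrix* is a square matrix with entries $0,\pm1$ in which the nonzero entries of every row and column alternate in sign and sum to $1$. Let $A_m(z)$ be the polynomial whose coefficient of $z^k$ counts such $m\times m$ matrices with $k$ entries equal to $-1$ [11,12]. The first cases are
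$$A_3=z+6,\qquad A_4=2(z+2)(z+6),\qquad A_5=(z+2)(z^3+12z^2+70z+60),$$
$$A_6=2(z^3+12z^2+70z+60)(z^3+6z^2+13z+6).$$

**Theorem 2** (Izergin–Korepin formula [12,13]). *For $m\ge1$ and $\beta\ge0$,*
$$\tau_m(0,\beta)=\frac{2^m\prod_{j<m}(j!)^2}{(2+2\cosh\beta)^{m(m+1)/2}}\;A_m(2-2\cosh\beta).$$

This form is Remark 5 of [10] in logarithmic variables. It is stated there with $\cos\pi\alpha$ in place of $\cosh\beta$, and both sides are rational in this quantity.

The orthonormal polynomials $p_k$ of the weight $w$ are Meixner–Pollaczek polynomials ([14], Section 9.7). They satisfy
$$\xi p_k=a_{k+1}p_{k+1}+a_kp_{k-1},\qquad a_k^2=k(k+1)/4.\tag{6}$$
Let $r_k$ be the largest zero of $p_k$. The $k$-point Gauss quadrature formula gives
$$\int\xi^2|U|^2w\,d\xi\le r_k^2\int|U|^2w\,d\xi\tag{7}$$
for every complex polynomial $U$ of degree at most $k-2$.

**Theorem 3** ([15]). *If the recurrence coefficients of an even weight satisfy $a_k=\frac k2(1+o(k^{-2/3}))$, as they do in (6), then*
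$$r_k=k-\gamma\,(k/2)^{1/3}+o(k^{1/3}),$$
*where $-\gamma=-2.338\ldots$ is the largest zero of the Airy function $\operatorname{Ai}$.*

## 3. $\mathbb C$-Valued Normalized MNN Operators on Scattered Nodes

**Definition 1.** For a finite nonempty set $Y\subset\mathbb R^N$, $n\in\mathbb N$ and $f:\mathbb R^N\to\mathbb C$, put
$$S_{n,Y}(f,x):=\frac{\sum_{y\in Y}f(y)\,M_q(nx-ny)}{\sum_{y\in Y}M_q(nx-ny)},\qquad x\in\mathbb R^N.$$

The operator $S_n$ of [4] is the case in which $Y$ is the part of $n^{-1}\mathbb Z^N$ lying in a box.

To control these operators we need the signs of the minors of $h_\beta$. The first lemma is Karlin's criterion ([6], Chapter 2), with a weaker assumption on the last Wronskian.

**Lemma 1.** *Let $k\ge2$, and let $J_1,J_2$ be open intervals. Suppose that, on $J_1-J_2$, the functions $\tau_1,\dots,\tau_{k-1}$ are positive and $\tau_k$ is nonnegative and not identically zero. Then $\det[h_\beta(x_j-y_l)]>0$ for all $x_1<\dots<x_k$ in $J_1$ and $y_1<\dots<y_k$ in $J_2$.*

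**Proof.** Let $f_1,\dots,f_k$ be real analytic on an interval, with initial Wronskians $W_1,\dots,W_{k-1}>0$ and $W_k\ge0$, $W_k\not\equiv0$. The functions $g_l=(f_{l+1}/f_1)'$ have initial Wronskians $W_{l+1}/f_1^{l+1}$, and
$$\det[f_l(x_j)]=\prod_jf_1(x_j)\int_{x_1}^{x_2}\!\!\cdots\!\int_{x_{k-1}}^{x_k}\det[g_l(s_j)]\,ds_{k-1}\cdots ds_1.$$
By induction on $k$, this determinant is positive at increasing points.

Fix $x\in J_1$ and apply this to the functions $y\mapsto h_\beta^{(j)}(x-y)$, $0\le j<k$. It follows that all leading minors of $[h_\beta^{(j)}(x-y_l)]$ are positive. These minors are the initial Wronskians of the functions $x\mapsto h_\beta(x-y_l)$, so a second application finishes the proof. $\square$

We first study $u=0$. The real symmetric matrix
$$G_m(\beta):=\big[(-1)^lh_\beta^{(j+l)}(0)\big]_{j,l=0}^{m-1}$$
has determinant $\tau_m(0,\beta)$. By (3), its Hermitian form is
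$$c_\beta\int|U(\xi)|^2\operatorname{sinc}(\beta\xi)\,w(\xi)\,d\xi,\qquad U(\xi)=\sum_{j<m}v_j(i\xi)^j.\tag{8}$$
In particular, $G_m(0)$ is positive definite.

**Proposition 1.** *For $m\ge3$, the polynomial $A_m$ has a largest real zero $z_m<0$. Put*
$$\beta_m:=\operatorname{arcosh}(1-z_m/2).$$
*Then $G_m(\beta)$ is positive definite for $\beta<\beta_m$, and has a negative eigenvalue for $\beta>\beta_m$. Moreover, $\beta_{m+1}\le\beta_m$.*

**Proof.** Let $K(x,y)$ be real analytic and symmetric near the origin. The matrix $[\partial_x^j\partial_y^lK(0,0)]_{j,l<m}$ is positive semidefinite exactly when $K$ is a finite sum $\sum f_a(x)f_a(y)$ modulo $(x^m,y^m)$, with real $f_a$. As in Schur's product theorem, this property is preserved by products.

Suppose that $G_m(\beta)$ is positive semidefinite and $0\le b<\beta$. Uniformly on a complex neighborhood of $0$,
$$h_b=\sum_{k\ge1}(\cosh\beta-\cosh b)^{k-1}h_\beta^k.$$
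Hence $G_m(b)$ is a combination, with positive coefficients, of positive semidefinite matrices that do not depend on $b$. Its kernel therefore does not depend on $b$, and it is trivial for $b=0$. Thus $G_m(b)$ is positive definite.

Let $b^*>0$ be the supremum of those $\beta$ for which $G_m(\beta)$ is positive definite. It is finite by (5), since $G_3$ is a corner of $G_m$. By the previous paragraph and continuity, $G_m$ is positive definite below $b^*$, singular at $b^*$, and not positive semidefinite above $b^*$. As $A_m>0$ on $[0,\infty)$, Theorem 2 shows that $2-2\cosh b^*$ is the largest real zero of $A_m$.

The last assertion holds because $G_m$ is a corner of $G_{m+1}$. $\square$

**Lemma 2.** *For $m\ge4$, one has $\beta_m\,r_{m+3}\le2\pi$.*

**Proof.** For $m=4$ we have $\beta_4=\operatorname{arcosh}2<1.32$. By (6), $p_7$ is proportional to $\xi(\xi^6-28\xi^4+154\xi^2-132)$, which has no zero with $\xi^2\ge22$. So $r_7<4.7$, and $\beta_4r_7<2\pi$.

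Next, the zeros of $p_k$ are the eigenvalues of the nonnegative matrix given by
$$(Bv)_j=\tfrac j2(v_{j-1}+v_{j+1}),\qquad 1\le j\le k,\quad v_0=v_{k+1}=0.$$
For $k\ge8$, the positive vector $v=(1,\dots,1,2/3)$ satisfies $Bv\le(k-2)v$, so $r_k\le k-2$. For $m\ge5$ it therefore suffices to show that $\beta_m\le2\pi/(m+1)$.

Note that $\beta_m^2\le2\cosh\beta_m-2=-z_m$. The polynomial $A_5$ changes sign on $(-1.05,0)$, and $A_6$ changes sign on $(-0.7,0)$. Hence $\beta_5<\sqrt{1.05}<2\pi/6$ and $\beta_6<\sqrt{0.7}<2\pi/7$.

For $m\ge7$, put $\varepsilon=2/(m+1)\le1/4$ and $L=2m-1\ge13$. Take $\beta=\pi\varepsilon$ and $U=\xi^{m-1}$ in (8). Expanding $1/\sinh\pi\xi$ in exponentials on $(0,\infty)$ shows that (8) is a positive multiple of
$$\sum_{j=1,3,5,\dots}\operatorname{Im}\,(j-i\varepsilon)^{-L}.$$
Since $13/4\le L\varepsilon<4$ and $\frac{47}{48}\varepsilon\le\arctan\varepsilon\le\varepsilon$, we have $3.18<L\arctan\varepsilon<4$. The first term is therefore
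$$(1+\varepsilon^2)^{-L/2}\sin(L\arctan\varepsilon)<-0.03\,(2/3)^L.$$
The remaining terms contribute at most $\sum_{j\ge3}j^{-L}\le2\cdot3^{-L}$. So the sum is negative, and $\beta_m<\pi\varepsilon$. $\square$

We turn to $u\ne0$. Outside $(-\beta,\beta)$, no restriction on the slope is needed.

**Lemma 3.** *If $|u|\ge\beta>0$, then $\tau_m(u,\beta)>0$ for every $m$.*

**Proof.** The set $\{u\ge\beta>0\}$ is connected, its closure contains $(0,0)$, and $\tau_m(0,0)>0$. It is therefore enough to exclude zeros in this set.

Suppose that $\tau_m(u,\beta)=0$. Then there is a real polynomial $P\ne0$ of degree less than $m$ such that $P(d/dx)h_\beta$ vanishes to order at least $m$ at $u$. Since $\sigma'=\sigma^2-\sigma$, we can write
$$P(d/dx)\sigma(x)=R(e^x),\qquad R(\zeta)=\sum_{j=1}^m d_j(1+\zeta)^{-j}\not\equiv0,\quad d_j\in\mathbb R.$$
Put $\lambda=e^{2\beta}$ and $\zeta_0=e^{u-\beta}\ge1$. By (2), the function $F(\zeta)=R(\zeta)-R(\lambda\zeta)$ vanishes to order at least $m$ at $\zeta_0$.

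Let $s=(\zeta_0-1)/2\ge0$. On the line $\operatorname{Re}\zeta=s$ we have $1+\bar\zeta=\zeta_0-\zeta$, so there
$$F(\zeta)\overline{R(\zeta)}=F(\zeta)\sum_{j=1}^md_j(\zeta_0-\zeta)^{-j}.$$
The right side is holomorphic for $\operatorname{Re}\zeta\ge s$ and is $O(|\zeta|^{-2})$. By Cauchy's theorem, its integral along the line is zero.

Put $H(s)=\int_{\mathbb R}|R(s+iy)|^2dy>0$. As $R$ is a Laplace transform, Plancherel's theorem shows that $H$ is nonincreasing on $[0,\infty)$. The Cauchy–Schwarz inequality now gives
$$H(s)=\int_{\mathbb R}R(\lambda s+i\lambda y)\,\overline{R(s+iy)}\,dy\le\sqrt{\lambda^{-1}H(\lambda s)H(s)}\le\lambda^{-1/2}H(s).$$
This is impossible, since $\lambda>1$. $\square$

Inside $(-\beta,\beta)$ we will exclude double zeros. This rests on the following inequality.

**Lemma 4.** *For each $\theta\in(0,\pi)$ there is $\kappa>0$ such that*
$$(\sin\theta\cos\theta t-t\cos\theta\sin\theta t)\operatorname{sinc}(\pi t)\ge\kappa\,(1-t^2)^2(1-t^2/4)$$
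*for all real $t$, with strict inequality for $|t|>3$.*

**Proof.** Both sides are even, so let $t\ge0$. Put
$$I_\theta(t)=\int_0^\theta\cos s\cos ts\,ds,\qquad E(t)=\prod_{j\ge3}\Big(1-\frac{t^2}{j^2}\Big).$$
The first factor on the left equals $(1-t^2)I_\theta(t)$, and $\operatorname{sinc}(\pi t)=(1-t^2)(1-t^2/4)E(t)$. Also $E(2)=1/6$ and $I_\theta(2)=\sin\theta-\frac23\sin^3\theta$. We choose
$$\kappa=I_\theta(2)E(2)\ge\tfrac1{18}\sin\theta.$$
We must show that $I_\theta E\ge\kappa$ on $[0,2]$, $I_\theta E\le\kappa$ on $[2,3]$, and $I_\theta E<\kappa$ on $(3,\infty)$.

*The range $0\le t\le3$.* Here $E$ is nonnegative and decreasing, so it suffices to prove
$$(2-t)\big(I_\theta(t)-I_\theta(2)\big)\ge0.\tag{9}$$
The function
$$I_{\pi/2}(t)=\frac{\cos(\pi t/2)}{1-t^2}=\prod_{j\ge1}\Big(1-\frac{t^2}{(2j+1)^2}\Big)$$
is also nonnegative and decreasing on $[0,3]$. For $0\le a\le\pi/2$, consider
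$$\int_0^a s\cos s\,\sin ts\,ds\qquad\text{and}\qquad\int_0^a\sin s\,\sin ts\,ds.\tag{10}$$
Since $ts\le3\pi/2$, each integral, as a function of $a$, starts at $0$, increases, and then possibly decreases. Their values at $a=\pi/2$ are $-I_{\pi/2}'(t)\ge0$ and $tI_{\pi/2}(t)\ge0$. Hence both are nonnegative throughout.

The first integral in (10) is $-I_a'(t)$, which proves (9) for $\theta\le\pi/2$. For $\theta>\pi/2$, reflection about $\pi/2$ gives
$$I_\theta(t)=I_{\pi-\theta}(t)+2\sin\frac{\pi t}2\int_0^{\theta-\pi/2}\sin s\,\sin ts\,ds.$$
The last term is nonnegative on $[0,2]$ and nonpositive on $[2,3]$, so (9) follows again.

*The range $t>3$.* Here
$$|E(t)|\le\frac1{\pi t(t^2-1)(t^2/4-1)}<\frac1{30\pi}.$$
If $\theta\le\pi/2$, then $|I_\theta|\le\sin\theta$. If $\theta>\pi/2$, then $|I_\theta-I_\pi|\le\sin\theta$, while
$$I_\pi(t)E(t)=\pi t^2(1-t^2/4)E(t)^2\le0.$$
In both cases $I_\theta E\le\sin\theta/(30\pi)<\kappa$. $\square$

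**Proposition 2.** *Let $m\ge2$, $0<u<\beta$, $\beta r_{m+3}\le2\pi$ and $\tau_{m-1}(u,\beta)\ne0$. Then $\tau_m(u,\beta)$ and $\tau_m'(u,\beta)$ do not both vanish.*

**Proof.** Since $\tau_{m-1}(u,\beta)\neq0$, there is a monic real polynomial $P$ of degree $m-1$ such that $f=P(d/dx)h_\beta$ satisfies $f^{(j)}(u)=0$ for $j\le m-2$. The derivative of the determinant $\tau_m$ is obtained by differentiating its last row. Column operations with the coefficients of $P$ therefore give, at $(u,\beta)$,
$$\tau_m=\pm\tau_{m-1}f^{(m-1)}(u),\qquad \tau_m'=\pm\tau_{m-1}f^{(m)}(u).$$
Suppose that both vanish. By (3),
$$\int Q(\xi)P(i\xi)\,e^{iu\xi}\operatorname{sinc}(\beta\xi)\,w(\xi)\,d\xi=0$$
for every complex polynomial $Q$ of degree at most $m$.

Put $t=\beta\xi/\pi$ and $\theta=\pi u/\beta\in(0,\pi)$, so that $u\xi=\theta t$. Choose
$$Q(\xi)=P(-i\xi)\,(\sin\theta+it\cos\theta),$$
and take real parts. With $U(\xi)=(1-t^2)P(i\xi)$, Lemma 4 yields
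$$0>\kappa\int|U(\xi)|^2\Big(1-\frac{\beta^2\xi^2}{4\pi^2}\Big)w(\xi)\,d\xi.$$
But $U$ has degree $m+1$ and $\beta r_{m+3}\le2\pi$, so the integral is nonnegative by (7). This is a contradiction. $\square$

## 4. Total Positivity, Interpolation and Shape Preservation Results

We begin with the main theorem.

**Theorem 4.** *Let $m\ge3$ and $q,\beta>0$, and let $z_m$ be the largest real zero of $A_m$. The following are equivalent.*

*(i) $2\cosh\beta\le2-z_m$, that is, $\beta\le\beta_m$.*

*(ii) $D_q$ is strictly $TP_m$.*

*(iii) $D_q$ is $TP_m$.*

*(iv) The matrix $[D_q(x_j-y_l)]$ is invertible for all $x_1<\dots<x_m$ and $y_1<\dots<y_m$.*

*Moreover, $\beta_3>\beta_4>\cdots$, and $D_q$ is strictly $TP_2$ for every $\beta$.*

**Proof.** The assertion on $TP_2$ follows from (5) and Lemma 1.

*Step 1: if $0<\beta<\beta_m$, then $\tau_1,\dots,\tau_m$ are positive on $\mathbb R$.* For $m=3$ this follows from (5), since $\Delta<4$ and $1+\Delta C\ge C+\Delta$. Let $m\ge4$ and assume the claim for $m-1$. As $\beta_m\le\beta_{m-1}$, only $\tau_m$ needs attention.

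Suppose that $\tau_m(\cdot,\beta)$ has a zero. By evenness and Lemma 3, the compact set
$$\{(u,b):0\le u\le b\le\beta,\ \tau_m(u,b)=0\}$$
is nonempty. Choose a point $(u_0,b_0)$ in it with $b_0$ least. Proposition 1 gives $u_0>0$, and Lemma 3 gives $u_0<b_0$.

For $0<b<b_0$, the function $\tau_m(\cdot,b)$ has no zero and is therefore positive. Hence $\tau_m(\cdot,b_0)\ge0$, and $\tau_m'(u_0,b_0)=0$. However, $\tau_{m-1}(u_0,b_0)>0$ by induction, and $b_0r_{m+3}\le2\pi$ by Lemma 2. This contradicts Proposition 2.

*Step 2: the endpoint $\beta=\beta_m$.* Let $1\le k<m$. For $0<\beta<\beta_m$, Step 1 and (4) show that $\tau_k$ is log-concave in $u$. Since it is even,
$$\tau_k(u,\beta)\ge\tau_k(\beta_m,\beta)\qquad\text{for }|u|\le\beta_m.$$
Letting $\beta\uparrow\beta_m$ and using Lemma 3, we find that $\tau_k(\cdot,\beta_m)>0$ on $\mathbb R$. For $m\ge4$, the case $k=m-1$, $u=0$ gives $\beta_m<\beta_{m-1}$.

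Also, $\tau_m(\cdot,\beta_m)$ is nonnegative by continuity, and it is not identically zero by Lemma 3. Together with Step 1, Lemma 1 now shows that (i) implies (ii). Clearly (ii) implies (iii) and (iv).

*Step 3: necessity.* Let $\beta>\beta_m$ and consider
$$T_\varepsilon=[h_\beta(\varepsilon(j-l))]_{j,l=0}^{m-1},\qquad\varepsilon>0.$$
Taking forward difference quotients in rows and columns shows that $T_\varepsilon$ is congruent to a matrix tending to $G_m(\beta)$ as $\varepsilon\to0$. By Proposition 1, $T_\varepsilon$ has a negative eigenvalue for small $\varepsilon$. It then has a negative principal minor, so (iii) fails.

As $\varepsilon\to\infty$, $T_\varepsilon$ tends to a positive multiple of the identity. Its least eigenvalue therefore vanishes for some $\varepsilon$, so (iv) fails. $\square$

**Remark 1.** The first thresholds are as follows, with decimals rounded.

| $m$ | $3$ | $4$ | $5$ | $6$ |
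|---|---|---|---|---|
| $z_m$ | $-6$ | $-2$ | $-1.0205$ | $-0.6212$ |
| $\beta_m$ | $\ln(4+\sqrt{15})\approx2.0634$ | $\ln(2+\sqrt3)\approx1.3170$ | $0.9715$ | $0.7691$ |

Thus the hyperbolic tangent density ($\beta=2$) is $TP_3$ but not $TP_4$. The logistic density ($\beta=1$) is $TP_4$ but not $TP_5$.

Next, we find the behavior of the thresholds for large $m$.

**Theorem 5.** *One has $\pi/\beta_m<r_{m+1}$ for all $m\ge3$, and $\pi/\beta_m>r_m-1$ for all large $m$. Consequently,*
$$\frac{\pi}{\beta_m}=m-\gamma\Big(\frac m2\Big)^{1/3}+o(m^{1/3}),$$
*and, as $\beta\to0$, the largest $m$ for which $D_q$ is $TP_m$ equals*
$$\frac\pi\beta+\gamma\Big(\frac{\pi}{2\beta}\Big)^{1/3}+o(\beta^{-1/3}).$$

**Proof.** The function $\operatorname{sinc}(\pi t)/(1-t^2)=\prod_{j\ge2}(1-t^2/j^2)$ decreases on $[0,2]$ and equals $1/2$ at $t=1$. For $t\ge2$ its modulus is at most $1/(6\pi)$. Hence
$$\operatorname{sinc}(\pi t)\ge\tfrac12(1-t^2),$$
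with equality only at $t=\pm1$. By (7) and (8), $G_m(\pi/r_{m+1})$ is positive definite. This proves the first inequality.

For the second, put $r=r_m$, $v_k=p_k(r)$ and $U=\sum_{k<m}v_kp_k$. By (6),
$$(\xi-r)U=a_mv_{m-1}p_m.$$
So the probability measure proportional to $U^2w\,d\xi$ has mean $r$ and variance $a_m^2v_{m-1}^2/\sum_{k<m}v_k^2$.

Multiply $rv_k=a_{k+1}v_{k+1}+a_kv_{k-1}$ by $a_{k+1}v_{k+1}-a_kv_{k-1}$ and sum over $k<m$. The left side telescopes to zero, which gives the identity of Dombrowski and Fricke [16]:
$$a_m^2v_{m-1}^2=\sum_{k<m}(a_{k+1}^2-a_k^2)v_k^2=\sum_{k<m}\frac{k+1}2\,v_k^2.$$
The variance is therefore at most $m/2$. Since $|\operatorname{sinc}''|\le1/3$, Taylor's formula yields
$$\frac{\int U^2\operatorname{sinc}(\beta\xi)\,w\,d\xi}{\int U^2w\,d\xi}\le\operatorname{sinc}(\beta r)+\frac{\beta^2m}{12}.$$
Take $\beta=\pi/(r-1)$. As $r\sim m$, the right side equals $(-1+\pi^2/12+o(1))/m$, which is negative for large $m$. Hence $\beta>\beta_m$.

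Theorem 3 now gives the expansion of $\pi/\beta_m$. The last formula follows by inverting it and applying Theorem 4. $\square$

We continue with complex-valued multivariate interpolation. Let $\mathbf c=\frac{\ln q}{\beta}(1,\dots,1)$ be the point at which $M_q$ peaks.

**Theorem 6.** *Let $m\ge3$ and $N,n\in\mathbb N$. The inequality $\beta\le\beta_m$ is necessary and sufficient for the following property. For any distinct $y_1,\dots,y_m\in\mathbb R^N$ and any complex data at these points, there are unique $d_1,\dots,d_m\in\mathbb C$ such that*
$$x\mapsto\sum_{l=1}^m d_l\,M_q(nx-ny_l+\mathbf c)$$
*interpolates the data.*

**Proof.** By (1), the interpolation matrix is $[M_1(ny_j-ny_l)]$.

Let $\beta\le\beta_m$. In each coordinate the points take at most $m$ distinct values. The symmetric matrix of $D_1(nx-ny)$ on these values has positive principal minors by Theorem 4, so it is positive definite. The interpolation matrix is a principal submatrix of the Kronecker product of these $N$ matrices, and is therefore positive definite.

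If $\beta>\beta_m$, choose equally spaced points on a coordinate axis. For a suitable spacing, the interpolation matrix is a multiple of the singular matrix $T_\varepsilon$ found in Step 3 above. $\square$

Call $f:\mathbb R\to\mathbb R$ *unimodal* if there are no $x<y<z$ with $f(y)<\min\{f(x),f(z)\}$.

**Theorem 7.** *Let $N=1$, $n\in\mathbb N$ and $m\ge3$.*

*(i) If $\beta\le\beta_m$, then $V(S_{n,Y}^{\,r}f)\le V(f)$ for all $Y$, all $r\in\mathbb N$ and all real $f$ with $V(f)\le m-1$.*

*(ii) If $\beta>\beta_m$, this fails for $r=1$ and some $Y$ with at most $m$ points.*

*(iii) The operators $S_{n,Y}$ and their iterates preserve unimodality for every $Y$ if and only if $\cosh\beta\le4$.*

**Proof.** By rescaling we may take $n=1$. The denominator in Definition 1 is positive and does not affect signs. So (i) follows from Theorems 1(i) and 4, by induction on $r$.

For (ii), Step 3 above provides $k\le m$, nodes $y_1<\dots<y_k$ and points $x_1<\dots<x_k$ with $\det[D_q(x_j-y_l)]<0$. By Lemmas 1 and 3, the same nodes give a positive determinant at $k$ further points lying far enough to the right. Theorem 1(ii) yields data $v$ on these nodes whose image has at least $k$ sign changes. Let $f$ be the piecewise linear interpolant of $v$, constant on each side of $[y_1,y_k]$. Then $V(f)\le k-1$, as required.

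For (iii), note that $f$ is unimodal exactly when no function $f-a$, $a\in\mathbb R$, shows the sign pattern $+,-,+$. In that case $V(f-a)\le2$, and equality forces the pattern $-,+,-$. Since $S_{n,Y}$ reproduces constants, Theorems 1(i) and 4 prove sufficiency.

If $\cosh\beta>4$, take the example in (ii) with $m=3$. Since $D_q$ is $TP_2$, it must have $k=3$ and $V(f)=2$. One of $\pm f$ is then unimodal. Its image has at least three sign changes and is not unimodal. $\square$

Finally, we return to Kwong's matrices.

**Corollary 1.** *Let $m\ge3$ and $t>2$. The matrix $\big[(\lambda_j^2+t\lambda_j\lambda_l+\lambda_l^2)^{-1}\big]_{j,l=1}^m$ is positive semidefinite for all $\lambda_1,\dots,\lambda_m>0$ if and only if $t\le t_m:=2-z_m$. Moreover,*
$$t_m=2+\frac{\pi^2}{m^2}\Big(1+2^{2/3}\gamma\,m^{-2/3}+o(m^{-2/3})\Big).$$

**Proof.** With $t=2\cosh\beta$, the entries equal $h_\beta(\ln\lambda_j-\ln\lambda_l)/(2\lambda_j\lambda_l)$. Sufficiency follows from Theorem 4, and necessity from Step 3 of its proof. The expansion follows from Theorem 5 and $t_m=2\cosh\beta_m$. $\square$

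## 5. Conclusions and Discussion

The two parameters of the half-hyperbolic tangent play different roles. The parameter $q$ only translates the density. The slope $\beta$ fixes its order of total positivity, through the explicit algebraic numbers $z_m$. It thereby fixes how many arbitrarily placed samples can always be interpolated. This number is about $\pi/\beta$ for small $\beta$, in every dimension.

These restrictions do not appear on the particular lattice of [4]. There, $\sum_kv_kD_q(x-k)$ is the convolution of a logistic probability density with a step function taking the values $(v_k+v_{k+1})/2$. That convolution diminishes variation for every $\beta$, by Schoenberg's theory [7]. Step 3 in the proof of Theorem 4 shows that changing the spacing alone can destroy total positivity. So if both the slope and the nodes are to be trained, $\beta\le\beta_m$ is the exact constraint that guarantees the properties in Theorems 6 and 7(i).

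The proof also gives a fact about alternating sign matrices: the largest real zeros of the polynomials $A_m$ increase strictly with $m$, and $z_m\sim-\pi^2/m^2$. We have not determined whether $z_m$ also has the least modulus among the complex zeros of $A_m$.

## Abbreviations

| Symbol | Description |
|---|---|
| $D_q$, $M_q$ | Univariate and multivariate densities |
| $S_{n,Y}$ | Normalized MNN operator with node set $Y$ |
| $TP_m$; $V$ | Totally positive of order $m$; number of sign changes |
| $h_\beta$; $\tau_m$; $G_m$ | Rescaled density; its derivative determinant; its derivative matrix at $0$ |
| $A_m$; $z_m$ | Enumerating polynomial of alternating sign matrices; its largest real zero |
| $\beta_m$ | Critical slope $\operatorname{arcosh}(1-z_m/2)$ |
| $p_k$; $r_k$ | Orthonormal polynomial of the weight $w$; its largest zero |
| $-\gamma$ | Largest zero of the Airy function |
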